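# Faithful Explanations of Discrete Distributions: A Trichotomy for DAG-Isomorph Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

The independences of a distribution can have a latent perfect map even though no such map generates the distribution. We ask when a distribution on finite domains has a *faithful explanation*: a directed acyclic graph with latent variables that generates it, and whose d-separations among the observed variables are exactly its independences. We classify this problem for every fixed independence model that has a latent perfect map. The probability table and its domains are the input, and the graph is unknown.

Let $d$ be the least number such that the model has a latent perfect map in which all latent variables are roots and every observed variable has at most $d$ latent parents. If $d=0$, an explanation always exists. If $d=1$, one canonical graph explains whatever can be explained, existence is a linear feasibility condition, and the problem is NP-complete. If $d\ge2$, the problem is complete for the existential theory of the reals. The lower bounds use tables with zeros, and remain valid if the graph must be a perfect map for the latent variables as well.

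## 1 Introduction

A Bayesian network explains an independence when the independence follows from its graph, and not from a coincidence among its parameters. Causal discovery assumes that all observed independences can be explained in this way, possibly with the help of latent variables. It is therefore natural to ask which distributions admit such an explanation.

De Waal [25] posed the question at two levels, for independence models and for distributions. He showed that a latent perfect map need not exist, and asked for necessary and sufficient conditions. The first level is described by the ancestral graphs of Richardson and Spirtes [17] and the conditions of Sadeghi [20]. The second level is different. Wood and Spekkens [26] observed that a distribution which violates a Bell inequality has no faithful explanation, although its independences can have a latent perfect map. Evans [8] proved that a latent variable model satisfies non-trivial inequalities whenever its independences are not those of a directed acyclic graph (DAG) on the observed variables.

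Most other work assumes that the graph is given. Its marginals form a semialgebraic set [18]. If each district has a single latent variable, they are described by linear programming [2, 19]; see [3] for related work on linear causal bounds. Membership in the correlation polytopes that underlie Bell inequalities is NP-complete [16]. Completeness for the existential theory of the reals, $\exists\mathbb R$, is known for causal languages in which polynomial equations are part of the input [15].

In this paper the graph is not given, and the input is a single table. We show that every independence model with a latent perfect map falls into one of three classes, in which the existence of a faithful explanation is automatic, NP-complete or $\exists\mathbb R$-complete. The class can be read off from an ancestral graph, and all three occur on four variables. For the second class we give explicit necessary and sufficient conditions. For the third we show that such conditions must encode arbitrary bounded sets defined by non-strict rational polynomial inequalities. We also find that $3^{n/3}$ latent variables always suffice for an explainable distribution on $n$ variables, and can be necessary.

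Two difficulties arise that are absent for a given graph. A lower bound must exclude every DAG with the right separations, including those with hidden confounding along arrows. Also, the hard distributions must have exactly the prescribed independences, while noise added to remove unwanted ones can serve as a hidden channel.

Section 2 collects known results. Section 3 defines the problem and gives a normal form for explanations. Section 4 proves the classification, and Section 5 states what remains open.

## 2 Preliminaries

All graphs and all domains in this paper are finite. The variables of the set $V$ are called *observed*.

### 2.1 Independence models

We write $\mathcal I_P$ for the set of conditional independence statements $(X,Y|Z)$ of a distribution $P$, and $\mathcal I_G$ for the set of d-separations of a DAG $G$. If they coincide, $G$ is a *perfect map* of $P$.

Let $G$ be a DAG on a superset of $V$. Its other vertices are *latent*, and $\mathcal I_G^V$ consists of the d-separations that involve only $V$. Following [25], if $\mathcal I_G^V=\mathcal I$ we call $G$ a *latent P-map* of $\mathcal I$, and $\mathcal I$ a *DAG-isomorph marginal*. We say that $G$ *generates* $P$ if $P$ is the marginal on $V$ of a distribution that factorises according to $G$.

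We use three standard facts.

- Every DAG is a perfect map of some distribution [10]. By continuity its probabilities can be taken rational.
- D-separation of $X$ and $Y$ by $Z$ is separation in the moral graph of the ancestors of $X\cup Y\cup Z$ [12].
- Reversing an arrow $u\to w$ with $\mathrm{pa}(w)=\mathrm{pa}(u)\cup\{u\}$ does not change the distributions that factorise [6].

### 2.2 Mixed graphs

A *mixed graph* $H$ on $V$ has *arrows* $u\to w$, which form no directed cycle, and *links* $u\leftrightarrow w$. A pair of vertices may carry both. Linked vertices are *spouses*. We write $\mathrm{pa}$, $\mathrm{sp}$, $\mathrm{an}$ and $\mathrm{de}$ for parents, spouses, ancestors and descendants, where a vertex is its own ancestor and descendant. The notation $u\ast\!\to w$ means $u\to w$ or $u\leftrightarrow w$. A *district* is a connected component of the links. A *clique* is a non-empty set of pairwise linked vertices.

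The DAG $H^\circ$ has the arrows of $H$ and, for every clique, a latent root with that clique as its children. The *model* of $H$ is $\mathcal I^V_{H^\circ}$, and $H$ *generates* $P$ if $H^\circ$ does. Since singletons are cliques, we may then assume that each observed variable is a function of its parents. We also assume that every latent value has positive probability. Every latent P-map of $\mathcal I$ has a *latent projection*, a mixed graph with model $\mathcal I$ that generates every distribution that the map generates [7, 24].

A *collider path* is a path on which every interior vertex meets two arrowheads. It is *inducing* if its interior vertices are ancestors of its endpoints. A walk with these properties contains such a path. Two vertices $a,c$ can be separated if and only if no inducing path joins them, and then $\mathrm{an}(a,c)\setminus\{a,c\}$ separates them [17, 24].

The *maximal ancestral graph* (MAG) of $H$ has one edge for each pair joined by an inducing path. The edge is $a\to c$ if $a\in\mathrm{an}(c)$, and a link if neither vertex is an ancestor of the other. It has the same model and the same ancestor relation as $H$, and is its own MAG [17]. In a MAG no vertex is an ancestor of a spouse, which gives two rules.

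**R1:** If $x\ast\!\to u\to w$ and $x$ is adjacent to $w$, then $x\ast\!\to w$. If moreover $x\to u$, then $x\to w$.

**R2:** If $u\leftrightarrow t\leftrightarrow p\leftrightarrow s$ is a path with $t\in\mathrm{an}(s)$ and $p\in\mathrm{an}(u)$, then $u\leftrightarrow s$.

### 2.3 Loyal graphs

A MAG with model $\mathcal I$ is *loyal* if each of its links occurs in every MAG with model $\mathcal I$. All loyal graphs of $\mathcal I$ thus have the same adjacencies and links. Vertices with equal sets of spouses in these graphs are *twins*. For a link $p\leftrightarrow t$, an *input for $(p,t)$* is a vertex $x\neq t$ that is not adjacent to $t$ and satisfies $x\ast\!\to p$.

**Theorem 2.1 (Zhang and Spirtes; Tian)** *Let $\mathcal I$ be a DAG-isomorph marginal.*

*(a) For every MAG with model $\mathcal I$, some loyal graph contains all its arrows.*

*(b) Any two loyal graphs are connected by successive reversals of arrows $u\to w$ for which $u,w$ are twins and $\mathrm{pa}(w)=\mathrm{pa}(u)\cup\{u\}$.*

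*(c) For every link $p\leftrightarrow t$ of a loyal graph, at least one of the following holds:*

1. *$(p,t)$ has an input;*
2. *a parent of $p$ is a spouse of $t$;*
3. *a spouse of $p$ is a child of $t$;*
4. *there is a path $x\ast\!\to q_1\leftrightarrow\cdots\leftrightarrow q_k\leftrightarrow p\leftrightarrow t$, $k\ge1$, with all $q_i\in\mathrm{pa}(t)$ and $x$ not adjacent to $t$.*

Parts (a) and (b) are [28, Proposition 2, Lemma 2, Theorem 2 and its proof]. If all four conditions in (c) fail, the link can be replaced by $p\to t$ without changing the model [23, Theorem 3], contrary to loyalty.

By (b), an edge $x\ast\!\to q$ of a loyal graph occurs in every loyal graph unless $x$ and $q$ are twins. Spouses are never twins, and an input for $(p,t)$ is never a twin of $p$.

### 2.4 The existential theory of the reals

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of integer polynomial equations and inequalities. It contains NP. Deciding whether integer polynomials of degree at most two have a common zero in the unit ball is $\exists\mathbb R$-complete [21]. After adding one variable and the equation of the unit sphere, we may assume that all their common real zeros lie in $[-1,1]^n$.

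## 3 Faithful explanations

**Definition 3.1 (Faithful explanation)** *A* faithful explanation *of $P$ is a latent P-map of $\mathcal I_P$ that generates $P$. For a fixed model $\mathcal I$, the problem $\mathrm{Expl}(\mathcal I)$ asks whether a given $P$ with $\mathcal I_P=\mathcal I$ has a faithful explanation. The input consists of the domains and the full table of rational probabilities.*

The condition $\mathcal I_P=\mathcal I$ can be checked in polynomial time. De Waal calls $P$ a *P-DAG-isomorph marginal* if it is the marginal of a distribution that has a perfect map. This implies that $P$ has a faithful explanation. Our lower bounds hold for both notions.

From here on $\mathcal I$ is a fixed DAG-isomorph marginal, and $L$ is a loyal graph of $\mathcal I$.

**Definition 3.2 (Latent degree)** *The* latent degree *$d(\mathcal I)$ is the least $d$ such that $\mathcal I$ has a latent P-map in which all latent vertices are roots and each observed vertex has at most $d$ latent parents.*

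We call $L$ *regular* if any two vertices of a district are adjacent, and $\mathrm{pa}(u)\subseteq\mathrm{pa}(w)$ for every arrow $u\to w$ inside a district. The DAG $L^*$ has the arrows of $L$ and, for each district with at least two vertices, one latent root with that district as its children. Lemma 4.5 will show that $d(\mathcal I)\le1$ exactly when $L$ is regular.

For example, the model in [25, Section 3] has the loyal graph $V_1\to V_3\leftrightarrow V_4\leftarrow V_2$, and latent degree one. The model whose only non-trivial statements, up to symmetry, are $(V_1,V_3|\varnothing)$ and $(V_2,V_4|\varnothing)$ has a cycle of four links as its loyal graph, and latent degree two.

We now bring all possible explanations into a common form.

**Definition 3.3** *A mixed graph is* normal *if its MAG is a loyal graph of $\mathcal I$, it contains this MAG, and it satisfies:*

**N:** *If $u\leftrightarrow w$ and $u\in\mathrm{an}(w)$, then $u\to w$, $\mathrm{pa}(u)\subseteq\mathrm{pa}(w)$ and $\mathrm{sp}(u)\setminus\{w\}\subseteq\mathrm{sp}(w)$.*

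A normal graph is thus a loyal graph with some extra links, each parallel to an arrow.

**Lemma 3.4** *Every mixed graph with model $\mathcal I$ is a subgraph of a normal graph. Hence every distribution generated by a latent P-map of $\mathcal I$ is generated by a normal graph.*

**Proof.** An inducing path between $u$ and $w$ has an arrowhead at $w$ unless $w\in\mathrm{an}(u)$. If neither endpoint is an ancestor of the other, it therefore consists of links. Consider two operations:

- add $u\leftrightarrow w$ if an inducing path of links joins $u$ and $w$;
- add $u\to w$ if an inducing path joins them and $u\in\mathrm{an}(w)$.

Neither changes the ancestor relation. Neither changes the MAG, since in any inducing path the new edge can be replaced by the old path, which has arrowheads wherever the new edge has them. Applying the operations exhaustively gives a *closed* graph, which contains its MAG and satisfies N.

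Let $H$ be closed with model $\mathcal I$, and let $L'$ be a loyal graph containing the arrows of its MAG. Add the arrows of $L'$ to $H$. The result $H'$ contains $L'$ and has the ancestor relation of $L'$. Each new arrow is parallel to a link of $H$.

In an inducing path of $H'$ between $a$ and $c$, replace the new arrows by these links. This gives a collider path of $H$ with its interior in $Z=\mathrm{an}_{L'}(a,c)\setminus\{a,c\}$. So $(a,c|Z)\notin\mathcal I$, and $a,c$ are adjacent in $L'$. Thus $L'$ is the MAG of $H'$, and closing $H'$ gives a normal graph. □

We call a pair of distinct vertices *unconfounded* if no normal graph links them. Non-adjacent pairs are unconfounded. Further examples come from Zhang's notion of visibility [27]. An arrow $a\to c$ of $L$ is *visible* if there is a path

$$x\ast\!\to q_1\leftrightarrow\cdots\leftrightarrow q_k=a,\qquad k\ge1,$$

with all $q_i\in\mathrm{pa}(c)$ and $x\ne c$ not adjacent to $c$.

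**Lemma 3.5** *Given such a path, $\{a,c\}$ is unconfounded, unless $k=1$ and $x$ is a twin of $a$.*

**Proof.** If $x$ is a twin of $q_1$ and $k\ge2$, then $x\leftrightarrow q_2$ and we drop $q_1$. So we may assume that $x,q_1$ are not twins. The path then occurs in every normal graph. A link $a\leftrightarrow c$ would extend it to a collider path between $x$ and $c$ with its interior in the separating set $\mathrm{an}_L(x,c)\setminus\{x,c\}$, which is impossible. □

The next lemma uses the resampling argument behind Evans's rule for splitting latent variables [7].

**Lemma 3.6** *Every distribution generated by a latent P-map of $\mathcal I$ is generated by $L^*$.*

**Proof.** Let the normal graph $H$ generate $P$. Twins have the same latent parent in $L^*$, or none. By Theorem 2.1(b) and [6], the distributions generated by $L^*$ therefore do not depend on the choice of $L$. So we may assume that $L$ is the MAG of $H$. In this proof, districts are those of $L$.

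Suppose that $H$ has links between different districts. Each is parallel to an arrow $u\to w$. Choose one with $w$ first in a topological order, and let $D$ be the district of $u$.

If $u'\leftrightarrow u$ in $L$, then $u'\leftrightarrow w$ in $H$ by N. The parallel arrow must be $u'\to w$, since $u\notin\mathrm{an}(u')$. By connectedness, $w$ is a child and a spouse of every vertex of $D$. In particular all of $D$ precedes $w$, so every link that leaves $D$ is parallel to an arrow out of $D$.

Let $W$ be the set of spouses of vertices of $D$ that lie outside $D$. The argument just given applies to each of its members. By N, the set $W$ is a clique, and each of its members has all of $D\cup\mathrm{pa}(D)$ among its parents.

Let $\Lambda$ be the vector of latent parents of $D$, with distribution $p$. For a configuration $v$ of $V$ with restriction $y$ to $D\cup\mathrm{pa}(D)$, we have

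$$P(v)=\sum_\lambda p(\lambda)\,e(\lambda,y)\,R(\lambda,v).$$

Here $e$ indicates that the functional equations of $D$ hold, and $R$ is the probability, over the other latent variables, that the other equations hold.

Give $W$ a new latent parent that holds, for every $y$, an independent sample $\Lambda^y$ with distribution proportional to $p(\lambda)e(\lambda,y)$, or an arbitrary value if this vanishes identically. Let the members of $W$ use $\Lambda^y$ in place of $\Lambda$. The displayed probability is unchanged. So we can delete all links between $D$ and $W$, and N still holds. By repetition all links come to lie within districts, and then $L^*$ generates $P$. □

## 4 Existence of a faithful explanation

Our main results are the following two theorems.

**Theorem 4.1** *Let $\mathcal I$ be a DAG-isomorph marginal with loyal graph $L$.*

1. *$d(\mathcal I)=0$ if and only if $L$ has no links. Then every $P$ with $\mathcal I_P=\mathcal I$ has a perfect map.*
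2. *$d(\mathcal I)=1$ if and only if $L$ is regular and has a link. Then a distribution $P$ with $\mathcal I_P=\mathcal I$ has a faithful explanation if and only if $L^*$ is one, and this holds if and only if the linear system (1) below is feasible. The problem $\mathrm{Expl}(\mathcal I)$ is NP-complete.*
3. *$d(\mathcal I)\ge2$ if and only if $L$ is not regular. Then $\mathrm{Expl}(\mathcal I)$ is $\exists\mathbb R$-complete.*

*Both hardness statements also hold for deciding whether $P$ with $\mathcal I_P=\mathcal I$ is a P-DAG-isomorph marginal.*

**Theorem 4.2** *Let $d(\mathcal I)\ge2$. Let $K\subseteq[-1,1]^{n_0}$ be a finite union of sets, each defined by finitely many non-strict polynomial inequalities with rational coefficients. There is an injective affine map $\theta\mapsto P_\theta$ from $[-1,1]^{n_0}$ to the distributions on suitable finite domains, such that $\mathcal I_{P_\theta}=\mathcal I$ for all $\theta$, and:*

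- *for $\theta\in K$, $P_\theta$ is a P-DAG-isomorph marginal;*
- *for $\theta\notin K$, $P_\theta$ has no faithful explanation.*

Theorem 4.2 is a universality theorem in the spirit of Mnëv [13], and depends on no complexity assumption.

We first locate a configuration of at most six vertices in $L$. We then show that the other variables may be treated as constants, and finally encode equations in a distribution on the configuration.

### 4.1 Forks and zigzags

**Definition 4.3** *We consider three configurations in $L$.*

- *A* Bell pair *is a path $x\to a\leftrightarrow t\leftarrow z$ with $x$ not adjacent to $t$, and $z$ not adjacent to $a$.*
- *A* fork *is a path $a\leftrightarrow t\leftrightarrow c$ with $\{a,c\}$ unconfounded, together with an input $x$ for $(a,t)$ and an input $z$ for $(c,t)$, possibly equal. In place of the second input we allow that $a\to c$ and $x$ is not adjacent to $c$. We call this a* relay*, and put $z=x$.*
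- *A* zigzag *is a path $a\leftrightarrow t\leftrightarrow t'\leftrightarrow c$ with $a,c$ not adjacent and with invisible arrows $a\to t'$ and $c\to t$, together with two vertices $x,z$. Here $x$ is a parent of $a,t'$ and adjacent to neither $c$ nor $t$, while $z$ is a parent of $c,t$ and adjacent to neither $a$ nor $t'$.*

The simplest fork is the bilocal network of [5], without a central input. Note that an unconfounded pair $a\to c$ of spouses of $t$, with an input $x$ for $(a,t)$, always gives a fork. Indeed, if $x$ is adjacent to $c$, it is an input for $(c,t)$ by R1.

**Lemma 4.4** *Assume that $L$ has no fork. Then every link lies in a Bell pair, and $L$ is regular or has a zigzag.*

**Proof.** For a link $p\leftrightarrow t$, let $R(p,t)$ be the set of vertices reachable from $p$ by directed paths inside $\mathrm{sp}(t)$, including $p$. Call $p$ *$t$-minimal* if none of its parents is a spouse of $t$. Every spouse of $t$ lies in $R(p,t)$ for some $t$-minimal $p$.

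*Step 1. An input $x$ for $(p,t)$ is an input for $(u,t)$, for all $u\in R(p,t)$.*

It suffices to treat $p\to u$. If $x$ is adjacent to $u$, apply R1. Otherwise $\{p,u\}$ is unconfounded by Lemma 3.5, and we have a fork.

*Step 2. In Theorem 2.1(c), condition 4 implies condition 1.*

Among the vertices of the path in condition 4, take a shortest path $x=y_0\ast\!\to y_1\leftrightarrow\cdots\leftrightarrow y_m=t$. Then $y_{m-1}=p$. If $m=2$, then $x$ is an input. Otherwise $y_{m-2}\to y_m$, so there is a least $i\ge1$ with $y_i\to y_{i+2}$.

We claim that $y_{i-1}$ is not adjacent to $y_{i+1}$. A link would shorten the path. An arrow $y_{i-1}\to y_{i+1}$ would shorten it if $i=1$, and contradict the choice of $i$ if $i>1$. An arrow $y_{i+1}\to y_{i-1}$ forces $y_{i-1}\leftrightarrow y_i$, and R2 then gives the shortcut $y_{i-1}\leftrightarrow y_{i+2}$. So $y_{i-1}$ is an input for $(y_i,y_{i+1})$.

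As the path is shortest, $y_0$ is not a parent of $y_{i+2}$. Let $j<i$ be largest with $y_j\notin\mathrm{pa}(y_{i+2})$. If $y_j$ were adjacent to $y_{i+2}$, they would be linked by R1, again a shortcut. Lemma 3.5, applied to $y_j,\dots,y_i$, now shows that $\{y_i,y_{i+2}\}$ is unconfounded. This gives a fork, a contradiction.

*Step 3. If $p$ is $t$-minimal, then $(p,s)$ has an input for some $s\in R(t,p)$.*

If $(p,t)$ has an input, take $s=t$. Otherwise every parent of $p$ is adjacent to $t$, and hence is a parent of $t$. Let $s$ be last in $R(t,p)$ in a topological order. For the link $p\leftrightarrow s$, condition 3 fails by the choice of $s$. Condition 2 fails because the parents of $p$ are ancestors of $s$. So Step 2 gives an input.

*Step 4. No set $R(p,t)$ contains an unconfounded pair.*

We may assume that $p$ is $t$-minimal. Take $s$ from Step 3. Every $u\in R(p,t)$ is a spouse of $s$: this is clear if $u=p$ or $s=t$, and follows from R2 otherwise. So $R(p,t)\subseteq R(p,s)$, and by Step 1 every such $(u,s)$ has an input. An unconfounded pair would give a fork with middle vertex $s$.

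*Step 5. For every link $p\leftrightarrow t$, the pair $(p,t)$ has an input.*

By Step 1 we may assume that $p$ is $t$-minimal. Let $x$ be an input for $(p,s)$ with $s\in R(t,p)$. As $x$ is not adjacent to $s$, Step 4 gives $x\notin R(t,p)$. We show that $x$ is not adjacent to $t$.

Suppose that it is. An arrow $t\to x$ would force $x\leftrightarrow p$ and $x\in R(t,p)$. So $x\ast\!\to t$. Following a directed path from $t$ to $s$ in $R(t,p)$ and using R1, we find an arrow $u\to w$ on it with $x\ast\!\to u$ and $x$ not adjacent to $w$. By Step 4 and Lemma 3.5, $x$ is a twin of $u$. So $x$ is a spouse of $p$ but not of $t$, and hence $x\to t$. Now $R(x,p)$ contains both $x$ and $s$, contrary to Step 4.

*Step 6. Any two spouses of a vertex are adjacent, and an arrow between them is invisible.*

By Step 5, an unconfounded pair of spouses of a vertex $t$ would give a fork. This proves adjacency. If $a\to c$ were a visible arrow between spouses of $t$, Lemma 3.5 would give a twin $x$ of $a$ that is not adjacent to $c$. But $x$ and $c$ would both be spouses of $t$.

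It follows that every input for $(p,t)$ is a parent of $p$. With Step 5, every link lies in a Bell pair.

*Step 7. $L$ is regular or has a zigzag.*

Write $u\prec w$ if $u\to w$ and $y\ast\!\to u$ always implies $y\ast\!\to w$. Call a pair *good* if it is linked or related by $\prec$. If all pairs within districts are good, $L$ is regular by R1. Otherwise take a shortest path $v_0\leftrightarrow\cdots\leftrightarrow v_k$ whose endpoints are not a good pair. By Step 6 and R1, $k\ge3$. Non-consecutive vertices on the path are not linked, so all such pairs other than the endpoints are related by $\prec$.

Suppose $v_1\prec v_k$. Then $v_0\to v_k$, and by induction $v_i\prec v_k$ for $1\le i\le k-2$. Since the endpoints are not good, some $x\ast\!\to v_0$ is not adjacent to $v_k$. Then $v_{k-2}\to v_k$ is visible, contrary to Step 6. Hence $v_k\prec v_1$, and by symmetry $v_0\prec v_{k-1}$.

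For $k\ge4$ these relations give $v_{k-1}\ast\!\to v_1$ and $v_1\ast\!\to v_{k-1}$, a forbidden link. So $k=3$, and we rename the path $a,t,t',c$. The arrows $a\to t'$ and $c\to t$ are invisible by Step 6. An arrow between $a$ and $c$ would make one of them an ancestor of its spouse, so they are not adjacent.

Let $x\to a$ be an input for $(a,t)$. Then $x\to t'$, since $a\prec t'$. An edge $x\ast\!\to c$ would make $x$ adjacent to $t$, and $c\to x$ would make $c$ an ancestor of $t'$. So $x$ is not adjacent to $c$. The symmetric choice of $z$ completes a zigzag. □

**Lemma 4.5** *If $L$ is regular, then $L^*$ is a latent P-map of $\mathcal I$. If $L$ has a fork or a zigzag, then $d(\mathcal I)\ge2$. Hence $d(\mathcal I)\le1$ if and only if $L$ is regular.*

**Proof.** Let $L$ be regular. The projection of $L^*$ arises from $L$ by linking all pairs within districts, and has the adjacencies and ancestors of $L$. Consider an inducing path of it between $a$ and $c$ with non-empty interior. The interior lies in one district $D$. If $a,c\in D$, they are adjacent. If, say, $a\notin D$, the path starts with $a\to u$, and $u\in\mathrm{an}(c)$. Then all interior vertices are ancestors of $c$, so the last edge is a link and $c\in D$. Regularity gives $u\to c$, and then $a\to c$. So the MAG of the projection is $L$.

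If $d(\mathcal I)\le1$, projection gives a mixed graph $H$ with model $\mathcal I$ whose districts are cliques. Each link of $L$ occurs in the MAG of $H$, and so comes from a path of links in $H$. Hence every district of $L$ is a clique of $H$, and by Lemma 3.4 contains no unconfounded pair. This excludes forks and zigzags. The last statement now follows from Lemma 4.4. □

For a Bell pair or a fork we put $H_0=L$. For a zigzag, $H_0$ is $L$ with the links $a\leftrightarrow t'$ and $c\leftrightarrow t$ added. The addition of one such link is treated in [27].

**Lemma 4.6** *The MAG of $H_0$ is $L$.*

**Proof.** Consider a zigzag, and an inducing path of $H_0$ between $y$ and $w$. We construct one in $L$. If $t,t'\in\mathrm{an}(y,w)$, replace the new links by $a\leftrightarrow t\leftrightarrow t'$ and $c\leftrightarrow t'\leftrightarrow t$.

Otherwise the path uses at most one new link, say $a\leftrightarrow t'$, with $a$ nearer to $y$. Go from $a$ towards $y$ for as long as the vertices are parents of $t'$. If this includes $y$, start the path with $y\to t'$. If not, the first non-parent $q$ is adjacent to $t'$ by invisibility. Then $q\leftrightarrow t'$ by R1, and we use this link. □

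### 4.2 Making a distribution faithful

We say that $H_0$ generates $P$ *with signed weights* if it does so when the weights of each latent variable may be any real numbers with sum one.

The next lemma removes unwanted independences by mixing in a faithful distribution. The mixing is governed by coins that several variables display. As in [9, 22], this forces the coins to come from common ancestors in every explanation.

**Lemma 4.7** *For each choice of domains there is an injective affine map $P\mapsto\widetilde P$ between distributions on $V$, computable in polynomial time, such that:*

*(a) if $H_0$ generates $P$ with signed weights, then $\mathcal I_{\widetilde P}=\mathcal I$;*

*(b) if $H_0$ generates $P$, then $\widetilde P$ is a P-DAG-isomorph marginal;*

*(c) if a latent P-map of $\mathcal I$ generates $\widetilde P$, then a normal graph generates $P$.*

**Proof.** Let $\mathcal E$ consist of the maximal sets of the form $\mathrm{de}_L(F)$, with $F$ a clique of $L$. These sets cover $V$. Choose a clique $F_E$ with $\mathrm{de}_L(F_E)=E$ for each $E\in\mathcal E$. Fix a rational distribution $\overline Q$ with perfect map $H_0^\circ$.

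Draw independently $X$ from $P$, $Y$ from $\overline Q$, and a fair coin $\varphi_E$ for each $E\in\mathcal E$. The observed variable $v$ shows the coins $\varphi_E$ with $v\in E$. It also shows $X_v$ if all these coins are 0, $Y_v$ if all are 1, and a blank otherwise. This defines $\widetilde P$.

Suppose that $H_0$ generates $P$. Let each latent variable carry its values from the constructions of $X$ and $Y$, and let that of $F_E$ also carry $\varphi_E$. Every observed vertex can read its coins from its parents. The coins of an observed parent are among its own, so the parent shows whichever value is needed. Hence this extension of $\widetilde P$ factorises according to $H_0^\circ$.

With signed weights the same factorisation holds with signed tables. The equation expressing a d-separation is a polynomial identity on the positive normalised tables, and hence on all normalised tables. So $\mathcal I\subseteq\mathcal I_{\widetilde P}$ in case (a).

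Now let $(A,B|C)$ be an independence of $\widetilde P$ in case (a), or of the extension in case (b). Condition on the event that each variable in $A\cup B\cup C$ has all its coins equal to 1 and, if it is latent, has a prescribed value in the construction of $X$. This is an intersection of events on single variables, so the independence survives. The event is independent of $Y$, and on it the variables amount to their $Y$-values. So $(A,B|C)$ holds for $\overline Q$ and is a d-separation. This proves (a) and (b).

For (c), let a mixed graph $H$ with model $\mathcal I$ generate $\widetilde P$. We first show that the set $U$ of observed descendants of any latent vertex of $H^\circ$ lies within some $E\in\mathcal E$. Let $F$ consist of the vertices of $U$ with no proper $L$-ancestor in $U$. For distinct $a,c\in F$, the set $\mathrm{an}_L(a,c)\setminus\{a,c\}$ avoids $U$. It does not separate $a$ and $c$, since $H^\circ$ has a path between them without colliders whose observed vertices lie in $U$. So $a,c$ are adjacent in $L$, and necessarily linked. Thus $F$ is a clique of $L$, and $U\subseteq\mathrm{de}_L(F)$.

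Every vertex of $E$ shows $\varphi_E$. As a function of the latent variables of $H^\circ$, this coin therefore depends only on the set $N_E$ of those that are ancestors of all of $E$. By maximality of $E$, each member of $N_E$ has exactly $E$ as its observed descendants. So the sets $N_E$ are disjoint. Conditioning on all coins being 0 leaves these groups and the remaining latent variables independent, and turns $\widetilde P$ into $P$. Hence $P$ is generated by the DAG in which each $N_E$ is merged into one root.

This DAG is still a latent P-map of $\mathcal I$. To see this, let $T$ be the set of ancestors in $H^\circ$ of some observed set. If $T$ meets $N_E$, it contains a vertex of $E$ that has no proper ancestor in $E$. Such a vertex is a child of every member of $N_E$. So $N_E$ is either disjoint from $T$ or complete in the moral graph of $T$. Merging contracts this complete set, which does not affect separation of observed sets by observed sets. Lemma 3.4 completes the proof. □

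### 4.3 Test systems

**Definition 4.8 (Test system)** *A* test system *has finite sets of left and right* sectors*, and bits $\alpha_1,\dots,\alpha_m,\beta_1,\dots,\beta_m$. For each left sector $i$ and right sector $j$ it specifies a conjunction $C_{ij}$ of $k_{ij}$ literals on distinct bits, and a number $\gamma_{ij}\in[0,1]$. Unspecified conjunctions are empty, and empty conjunctions have $\gamma_{ij}=1$.*

*A* solution *is a pair of independent random vectors $(i,\alpha)$ and $(j,\beta)$, with $i$ and $j$ uniform, such that $\Pr(C_{ij}\mid i,j)=\gamma_{ij}$. It is* balanced *if, whenever $C_{ij}$ fails, a false literal can be selected by a randomised rule, such that given $(i,j)$ each literal is selected with probability $(1-\gamma_{ij})/k_{ij}$.*

The following lemma builds arithmetic from addition and inversion, as in [1].

**Lemma 4.9** *From integer polynomials of degree at most two in $\xi_1,\dots,\xi_n$, and $0\le n_0\le n$, one can compute in polynomial time a rational $\varepsilon\in(0,1)$ and test systems $T_\theta$, $\theta\in[-1,1]^{n_0}$. They depend on $\theta$ only through $n_0$ of the numbers $\gamma_{ij}$, which equal $(1+\varepsilon\theta_k)/2$.*

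*If $T_\theta$ has a solution, the polynomials have a common real zero with first coordinates $\theta$. If they have such a zero in $[-1,1]^n$, then $T_\theta$ has a balanced solution.*

**Proof.** We first pass to positive unknowns and to *constant*, *arithmetic* and *harmonic* equations

$$u=\text{const},\qquad u+v=2w,\qquad \frac1u+\frac1v=\frac2w,$$

with $u,v,w$ distinct unknowns. Call $u-1$ the *deviation* of $u$. Using fresh unknowns fixed at 1, arithmetic equations can negate, copy, average, double and add deviations. The harmonic mean of $1+s$ and $1-s$ is $1-s^2$. This gives squares, and hence products $ss'=\left(\frac{s+s'}2\right)^2-\left(\frac{s-s'}2\right)^2$.

Take deviations $s_1,\dots,s_n$ and one constant deviation $\varepsilon$. For each given polynomial $f$, compute $\varepsilon^2f(s/\varepsilon)$, forming integer multiples by repeated doubling, and require the result to be 0. Also require $s_k=\varepsilon\theta_k$ for $k\le n_0$. Every positive solution gives a common zero $s/\varepsilon$.

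Let $C$ be 2 plus the sum of the absolute values of all coefficients, and $\varepsilon=1/(100C)$. For a zero in $[-1,1]^n$ all deviations are at most $C\varepsilon$ in absolute value, so all unknowns lie in $[0.99,1.01]$.

Now take $m=2$. The left sectors are the unknowns and the arithmetic equations. The right sectors are the unknowns and the other equations. The tests are as follows.

| Source | Sectors | Conjunction | $\gamma$ |
|---|---|---|---|
| unknown $u$ | $(u,u)$ | $\alpha_1\wedge\beta_1$ | $1/4$ |
| arithmetic equation $e$ | $(e,u)$ | $\alpha_1\wedge\alpha_2\wedge\beta_1$ | $1/8$ |
| | $(e,v)$ | $\alpha_1\wedge\neg\alpha_2\wedge\beta_1$ | $1/8$ |
| | $(e,w)$ | $\alpha_1\wedge\beta_1$ | $1/4$ |
| harmonic equation $e$ | $(u,e)$ | $\alpha_1\wedge\beta_1\wedge\beta_2$ | $1/8$ |
| | $(v,e)$ | $\alpha_1\wedge\beta_1\wedge\neg\beta_2$ | $1/8$ |
| | $(w,e)$ | $\alpha_1\wedge\beta_1$ | $1/4$ |
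| constant equation $e$: $u=b$ | $(u,e)$ | $\alpha_1$ | $b/2$ |

Given a solution, assign to $u$ the value $2\Pr(\alpha_1\mid i=u)$. The first row gives $u>0$ and $\Pr(\beta_1\mid j=u)=1/(2u)$. In the sector of an arithmetic equation, the events $\alpha_1\wedge\alpha_2$, $\alpha_1\wedge\neg\alpha_2$ and $\alpha_1$ then have probabilities $u/4$, $v/4$ and $w/2$. So the equation holds. Harmonic equations follow symmetrically, and constant equations directly.

Conversely, take values in $[0.99,1.01]$ that solve the equations. Let the two bits in each sector be independent, with the following probabilities of being 1:

- $(u/2,\,1/2)$ and $(1/(2u),\,1/2)$ in the left and right sector of $u$;
- $(w/2,\,u/(2w))$ for an arithmetic equation;
- $(1/(2w),\,w/(2u))$ for a harmonic equation;
- $(1/2,\,1/2)$ for a constant equation.

This is a solution in which every literal has probability in $[0.48,0.52]$. By the max-flow min-cut theorem, it is balanced if, for any $l$ of the $k$ literals of a test, one of them is false with probability at least $l(1-\gamma)/k$. For $l=k$ this is an equality. The other cases are $0.48\ge3/8$, $0.48\ge7/24$ and $1-0.52^2\ge7/12$. □

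### 4.4 From tests to distributions

A reduction must write down a table without knowing a solution. We therefore hide each bit as the sum modulo 2 of two *shares*, a device familiar from two-prover zero-knowledge proofs [4]. Each side has $2m$ shares. For a test system $T$ consider the following experiment.

1. Draw $i$ and $j$ independently and uniformly.
2. Draw a *verdict*. It declares all literals of $C_{ij}$ true with probability $\gamma_{ij}$. Otherwise it declares one uniformly chosen literal false.
3. For each bit mentioned in the verdict, draw two uniform shares with the declared sum. The *report* $r$ consists of $i$, $j$, the verdict and these shares.
4. Draw independent uniform *queries* $g,h\in\{0,\dots,2m\}$. The left *answer* is blank if $g=0$. Otherwise it consists of $i$ and one bit. This bit is the $g$-th left share if that share was reported, and a fresh fair bit if not. The right answer is formed likewise from $h$ and $j$.

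We place this experiment on a configuration, to obtain a distribution $P_T$ on $V$. All variables outside the configuration are constant.

On a fork or a zigzag, $x$ shows $g$ and $z$ shows $h$. The vertex $a$ shows $g$ and the left answer, $c$ shows $h$ and the right answer, and $t$ shows $r$. In a relay $a$ also shows $h$. In a zigzag $t'$ also shows $r$.

On a Bell pair we use only systems with one left sector, no literals in $\beta$, and all $\gamma_{ij}=0$. Here $x$, $a$ and $t$ are as before, and $z$ shows $j$.

**Lemma 4.10** *$H_0$ generates $P_T$ with signed weights. If $T$ has a balanced solution, then $H_0$ generates $P_T$.*

**Proof.** Let $\lambda$ consist of $i$ and all left shares, and $\mu$ of $j$ and all right shares. We reproduce the experiment with independent $\lambda$ and $\mu$, truthful answers, and a kernel $\kappa(r\mid\lambda,\mu)$.

Given a balanced solution, split each bit into shares with a fresh fair bit. Obtain the verdict from the selection rule, and report the true shares. One unreported share on each side is uniform, and these are independent of each other and of $r$. So the experiment is reproduced.

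For an arbitrary system, let $\lambda$ and $\mu$ be uniform. For a reported share $\sigma$, put $\chi_\sigma=1$ if its reported value is the true one, and $\chi_\sigma=-1$ otherwise. Define

$$\kappa(r\mid\lambda,\mu)=\Pr(r\mid i,j)\Bigl(1+\sum_{\sigma\text{ left}}\chi_\sigma\Bigr)\Bigl(1+\sum_{\sigma\text{ right}}\chi_\sigma\Bigr),$$

where the sums run over the reported shares. Given the verdict, each reported share is uniform and the two sides are independent. So $\kappa$ sums to one over $r$. Averaging over the shares that are not queried turns each bracket into $1+\chi_\sigma$ if the queried share $\sigma$ is reported, and into 1 otherwise. This again reproduces the experiment.

In a fork, store $\lambda$ and $\mu$ in the latent variables of the cliques $\{a,t\}$ and $\{c,t\}$. Store a function $\psi:(\lambda,\mu)\mapsto r$, with weight $\prod_{\lambda,\mu}\kappa(\psi(\lambda,\mu)\mid\lambda,\mu)$, in that of $\{t\}$. In a zigzag use the cliques $\{a,t,t'\}$, $\{c,t,t'\}$ and $\{t,t'\}$. Each query is passed along an arrow or stored in the latent variable of a link. In a relay $h$ passes through $a$.

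For a Bell pair, store $\lambda$ and $\psi$ as in a fork. Only the component $j$ of $\mu$ matters, and $t$ reads it from $z$. □

**Lemma 4.11** *If a normal graph $H$ generates $P_T$, then $T$ has a solution.*

**Proof.** Constant variables transmit nothing, so we ignore them. For a fork or a zigzag we construct a vector $\nu$ of latent variables that determines $r$, disjoint parts $\nu_a,\nu_c$ of it, and functions $A_g(\nu_a)$ and $B_h(\nu_c)$ for $g,h\ge1$. They will have the following property: for every $\nu$, the answer $A_g(\nu_a)$ occurs with positive probability together with query $g$ and report $r(\nu)$, and likewise for $B_h$.

This suffices. All these answers agree with $r(\nu)$ on the sectors and the reported shares. So the $A_g$ define a vector $(i,\alpha)$, and the $B_h$ define an independent vector $(j,\beta)$. The verdict declares $C_{ij}$ true exactly when these bits satisfy it, and so they form a solution.

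*Forks.* Let $\nu$ consist of the latent parents of $t$, and let $\rho$ be the other latent variables. No arrow joins $t$ to the rest of the fork, so $\nu$ determines $r$. No member of $\nu$ is a parent of $x$ or $z$. The parts $\nu_a$ and $\nu_c$ that are parents of $a$ and $c$ are disjoint, because $\{a,c\}$ is unconfounded.

The edge from an input occurs in every loyal graph. So $x\notin\mathrm{de}(a)$ in $H$, and $z\notin\mathrm{de}(c)$ unless we have a relay. In a relay $x$ has no parent in the fork, so both queries are functions of $\rho$, and the extra component of $a$ is fixed once $\rho$ is. We may therefore assume by symmetry that $c\notin\mathrm{an}(a)$.

The value of $a$ is then a function of $(\rho,\nu_a)$. The query $g$ is shown by both $a$ and $x$, and $x$ does not depend on $\nu_a$. So $g$ is a function of $\rho$. For each $g\ge1$ fix a value of $\rho$ that produces it, and let $A_g(\nu_a)$ be the resulting answer.

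For each $h\ge1$ take a latent configuration that produces the queries $(0,h)$, and fix its $\rho$. Then $a$ has the same value for every $\nu$, so $\nu_a$ influences only $t$. Also $z$ does not depend on $\nu_c$. So the second query remains $h$, and the answer of $c$ is a function $B_h(\nu_c)$.

*Zigzags and Bell pairs.* The *left wing* and *right wing* are $\{a,t'\}$ and $\{c,t\}$ for a zigzag, and $\{a\}$ and $\{t\}$ for a Bell pair. None of the arrows named in their definitions joins twins. So within the configuration $H$ has the arrows of $L$, except possibly between $x$ and $z$.

Let $\omega$ consist of the value of $x$ and the latent parents that $x$ shares with the left wing. Define $\omega'$ likewise for $z$ and the right wing. Let $\nu$ consist of the latent variables that are parents of neither $x$ nor $z$. The left wing is a function of $(\omega,\nu)$, the right wing is a function of $(\omega',\nu)$, and $\nu$ is independent of $(\omega,\omega')$.

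We claim that $\omega$ and $\omega'$ are independent. If $z\ast\!\to x$ in $H$, then $x$ has no link to the left wing, since N would make $z$ adjacent to that wing. In that case $\omega$ is just the value of $x$. The same holds with the sides exchanged. Recall also that $x$ and $z$ are independent under $P_T$.

- If $x,z$ are not adjacent, $\omega$ and $\omega'$ depend on disjoint sets of latent variables.
- If they are linked, $\omega$ and $\omega'$ are just their values.
- If they are joined only by an arrow, say $x\to z$, then $\omega'$ is the value of $z$. It is independent of $\omega$ given $x$, and independent of $x$.

The claim follows in each case.

In a zigzag both wings show $r$, so $r$ is a function of $\nu$ alone. Let $\nu_a,\nu_c$ be the parents of $a,c$ in $\nu$. They are disjoint, as $a,c$ are not adjacent. Fixing one value of $\omega$ for each $g$, and one of $\omega'$ for each $h$, gives $A_g$ and $B_h$.

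For a Bell pair, fix $\nu$ and one value of $\omega$ for each $g$. The answers define an assignment $\alpha$. For each $j$ choose a value of $\omega'$ in which $z$ shows $j$. The resulting report agrees with all the answers, and declares a literal of the $j$-th conjunction false. So $\alpha$ falsifies every conjunction, and gives a solution. □

### 4.5 Proofs of the main results

Lemmas 4.7, 4.10 and 4.11 combine as follows. The distribution $\widetilde P_T$ can be computed in polynomial time, and always has independence model $\mathcal I$. If $T$ has a balanced solution, it is a P-DAG-isomorph marginal. If it has a faithful explanation, then $T$ has a solution.

**Proof. (Of Theorem 4.1)** A DAG is a MAG without links, which gives part 1. The graphical criteria in parts 2 and 3 follow from Lemma 4.5.

Let $d(\mathcal I)=1$. By Lemmas 3.6 and 4.5, $P$ has a faithful explanation if and only if $L^*$ generates it. Order $V=\{v_1,\dots,v_n\}$ topologically. As in [2], a *response* of a district $D$ specifies each $v\in D$ as a function of its parents in $L$. For a probability vector $w_D$ on the responses, let $w_D(y_1,\dots,y_k)$ be the total weight of those whose equations for the $v_l\in D$, $l\le k$, are satisfied by $y_1,\dots,y_k$.

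The distributions generated by $L^*$ are those with $P(y_1,\dots,y_k)=\prod_Dw_D(y_1,\dots,y_k)$ for all $k$. By induction on $k$, this is equivalent to

$$P(y_1,\dots,y_{k-1})\,w_D(y_1,\dots,y_k)=P(y_1,\dots,y_k)\,w_D(y_1,\dots,y_{k-1})\tag{1}$$

for all $k$ and $y$, where $D$ is the district of $v_k$. These are polynomially many linear equations in the probability vectors $w_D$. A basic feasible solution has polynomially many non-zero entries of polynomial size, so the problem is in NP.

For hardness we use a Bell pair, which exists by Lemmas 4.4 and 4.5. Given an instance of graph 3-colouring, take a bit $\alpha_{v,l}$ for each vertex $v$ and colour $l$. The conjunctions, each with its own right sector and $\gamma=0$, are

$$\neg\alpha_{v,1}\wedge\neg\alpha_{v,2}\wedge\neg\alpha_{v,3}\ \text{ for each vertex } v,\qquad \alpha_{u,l}\wedge\alpha_{v,l}\ \text{ for each edge } uv \text{ and colour } l.$$

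Any solution yields a proper colouring. Conversely, permute the colours of a proper colouring uniformly, as in [11], and select uniformly among the false literals. By symmetry this solution is balanced. This proves part 2.

Let $d(\mathcal I)\ge2$. By Lemmas 4.4 and 4.5, $L$ has a fork or a zigzag. Lemma 4.9 with $n_0=0$, applied to the problem of Section 2.4, gives $\exists\mathbb R$-hardness.

For membership, there are only finitely many mixed graphs $H$ with model $\mathcal I$, and each $H^\circ$ has a fixed number of latent roots. Let $P$ have $N$ entries. It is a convex combination of its conditional distributions given any one root. By Carathéodory's theorem the roots can thus be reduced, one after another, to at most $N$ values each [18]. The existence of suitable tables is then an existential sentence of polynomial size. □

**Proof. (Of Theorem 4.2)** Write $K=\bigcup_l\{\theta: f_{lk}(\theta)\ge0\text{ for all }k\}$. Then $\theta\in K$ if and only if

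$$\prod_l\sum_k\bigl(f_{lk}(\theta)-\eta_{lk}^2\bigr)^2=0$$

has a real solution $\eta$, which can be chosen uniformly bounded. Introduce variables for the monomials, rescale the auxiliary variables and clear denominators. This gives integer polynomials of degree at most two. They have a common zero in $[-1,1]^n$ with first coordinates $\theta$ if $\theta\in K$, and no such real zero otherwise.

Take $T_\theta$ from Lemma 4.9, place it on a fork or a zigzag, and put $P_\theta=\widetilde P_{T_\theta}$. The table is affine in the numbers $\gamma_{ij}$ and determines them, so the map is affine and injective. □

The coins of Lemma 4.7 also settle how many latent variables a faithful explanation can need.

**Proposition 4.12** *If a distribution on $n$ variables has a faithful explanation, it has one with at most $3^{n/3}$ latent variables. For every $n\ge6$ divisible by 3, some P-DAG-isomorph marginal has no faithful explanation with fewer.*

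**Proof.** Pass to the latent projection and keep one latent root for each maximal clique. There are at most $3^{n/3}$ of these [14].

For the second statement, divide $V$ into triples, and let $L$ link all pairs from different triples. Each end of each link is an unshielded collider, so $L$ is loyal. The family $\mathcal E$ consists of the $3^{n/3}$ transversals. Apply Lemma 4.7 with $H_0=L$ to a constant distribution.

In any faithful explanation, write each vertex as a function of its parents and independent noise. The coin $\varphi_E$ depends only on the noise of common ancestors of $E$, so such an ancestor exists. Its observed descendants are pairwise dependent, and hence form exactly $E$. It is latent, since an observed one would be an ancestor of one of its spouses in the MAG. □

## 5 Conclusions

We have classified the existence of faithful explanations on finite domains for every DAG-isomorph marginal. At latent degree zero the independences settle the question. At degree one a single graph and a linear system settle it. From degree two onwards it is as hard as solving real polynomial equations, which happens already for four variables with two marginal independences.

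Two restrictions remain. The criterion (1) and the upper bounds at positive degree concern faithfulness on the observed variables. For the stronger requirement that the whole extension have a perfect map, we have proved hardness and universality but no upper bound. Also, our hard tables contain zeros, and we do not know whether the classification persists for strictly positive distributions.
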